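# Lossless facial reduction: SDP pre-processing with guaranteed dual recovery, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facial reduction replaces a feasible semidefinite program (SDP) by a smaller one with the same solutions, but a solution of the smaller dual need not yield a solution of the original dual. Permenter and Parrilo asked how and when it does. We show that after two reduction steps this recovery problem is already as hard as general semidefinite feasibility.

We then determine how much of facial reduction can be done *losslessly*, that is, without changing the dual value or its attainment for any objective. Suppose reducing certificates are given for a constraint of order $n$, the first has rank $r$, and they identify a face of order $d\ge1$. We construct a lossless reformulation with blocks of order at most $\max\{n-r,\,d+1\}$, from which line searches in exact arithmetic always recover dual solutions. If the face is minimal, the reformulation has singularity degree at most two, and it satisfies an error bound on bounded sets with any prescribed Hölder exponent below one.

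The order is optimal in the worst case for all $n,r,d$. Degree two is optimal for every SDP of singularity degree at least two. Exponent one is impossible for every SDP that has a bounded feasible set and lacks strong duality for some objective.

## 1 Introduction

An SDP with no strictly feasible point can be rewritten over a face of the cone of positive semidefinite (PSD) matrices. Doing so over the minimal face has three benefits: the matrices become smaller, strict feasibility is restored, and nearly feasible points become close to feasible ones. It also has a cost. The dual feasible set grows, so a solver may return a dual solution that says little about the problem it was given.

**Motivating example.** Consider the primal-dual pair

$$
\begin{array}{ll}\text{maximize}& by\\ \text{subject to}&\begin{pmatrix}0&0&y\\0&-y&0\\y&0&1\end{pmatrix}\succeq0,\end{array}
\qquad\qquad
\begin{array}{ll}\text{minimize}& x_{33}\\ \text{subject to}& x_{22}-2x_{13}=b,\\ &X\succeq0.\end{array}
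$$

Both optimal values are zero. Since $x_{33}=0$ forces $x_{13}=0$, the dual has an optimal solution exactly when $b\ge0$. Two steps of facial reduction replace the primal constraint by the equation $y=0$, and the new dual has an optimal solution for every $b$. The reduction has forgotten the condition $b\ge0$. We will see that the forgotten condition can be an arbitrary semidefinite feasibility problem.

In linear programming, pre-processing steps come with post-processing steps that restore dual solutions [1]. The example shows that an SDP pre-processor with such a guarantee must stop short of full facial reduction. This paper determines where it must stop, for each of the three benefits above.

Section 2 reviews facial reduction and defines lossless reformulations. Section 3 gives our construction, and Section 4 proves matching lower bounds. Section 5 treats recovery from the fully reduced problem.

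### 1.1 Prior work

Facial reduction is due to Borwein and Wolkowicz [3]; see also [8, 16]. Sturm [15] showed that an SDP needing $N$ reduction steps has an error bound with exponent $2^{-N}$, and that exponential decay in $N$ does occur.

Permenter and Parrilo [12, Problem 1] posed the dual recovery problem. Extending a procedure of Pataki [9], they proposed line searches along the reducing certificates. They characterized when this succeeds after one step, and showed that it can fail even when the original dual has a solution. Zhu, Pataki and Tran-Dinh [17, Appendix D] tested related procedures and stressed that recovery is much harder than in linear programming.

Other work avoids the problem. Pataki [9] characterized the SDPs that satisfy strong duality for every objective. Lourenço, Muramatsu and Tsuchiya [6] use reducing certificates to build nearly optimal solutions. Ramana [13] changes the dual. Permenter, Friberg and Andersen [11] start from a self-dual embedding of the unreduced problem. We know of no earlier pre-processor that bounds the singularity degree by a constant while preserving the dual.

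We borrow several ideas:

- Inner approximation of the PSD cone by a Minkowski sum of faces is used in [12] to search for certificates. Here it is applied to the SDP itself.
- Blocks with a free diagonal entry are used to describe non-closed convex sets by Ramana [13] and Netzer [7].
- Lemma 4 is a variant of the criterion for singularity degree one of Drusvyatskiy, Pataki and Wolkowicz [4].
- The Ramsey step in Lemma 5 follows Averkov [2], who extended a theorem of Fawzi [5]. We add a limiting argument that gains one more dimension for a non-closed cone.

### 1.2 Contributions

Throughout, the SDP is feasible and its reducing certificates are given. They may come from full or partial facial reduction. The numbers $n,r,d$ are as in the abstract.

**Lossless facial reduction.** For $d\ge1$, Theorem 1 gives an explicit reformulation from which dual recovery never fails. Its blocks have order at most $\max\{n-r,d+1\}$. If the certificates reach the minimal face, it has singularity degree at most two, however many steps the original needed. It then also has error exponent $1-2^{-k}$, where $k$ is chosen by the user.

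**Matching lower bounds.** Theorem 2 computes, for every feasible SDP, the least singularity degree of a lossless reformulation. Theorem 3 shows that, for bounded feasible sets, exponent one is possible only if strong duality already held for all objectives. Theorem 4 shows that the order $\max\{n-r,d+1\}$ is needed in the worst case. These bounds allow any number of blocks and auxiliary variables.

**The recovery problem.** Proposition 1 identifies the faces over which ordinary reduction is lossless. Theorem 5 gives a procedure that finds a dual solution with the reduced optimal value whenever one exists, by solving smaller SDPs. Theorem 6 shows that SDPs of that smaller order can be encoded in the recovery problem.

These results are structural. The construction bounds the order of the blocks, but it increases their number and may increase the number of variables. We do not b1ound the bit length of recovered solutions, which can be exponential for SDPs [10], and we report no numerical experiments.

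## 2 Background on facial reduction and dual recovery

### 2.1 Notation and preliminaries

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices, with inner product $A\cdot B=\operatorname{Tr}AB$ and PSD cone $\mathbb S^n_+$. For $J\subseteq[n]:=\{1,\dots,n\}$, we write $X_J$ for a principal submatrix and $X_{J,j}$ for the part of column $j$ in the rows $J$. A matrix indexed by $J$, such as the identity $I_J$, is padded with zeros when needed. We set $E_{ij}=e_ie_j^T+e_je_i^T$.

We study the pair

$$
(P):\ \begin{array}{ll}\text{maximize}&b^Ty\\ \text{subject to}&\mathcal A(y):=C-\sum_{i=1}^m y_iA_i\succeq0,\end{array}
\qquad
(D):\ \begin{array}{ll}\text{minimize}&C\cdot X\\ \text{subject to}&A_i\cdot X=b_i\ \ \forall i,\\&X\succeq0.\end{array}
$$

The feasible set $\mathcal Y$ of $(P)$ is assumed non-empty. For $y\in\mathcal Y$, we call $\mathcal A(y)$ a *feasible slack*. Define

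$$
\mathcal M:=\{S\in\mathbb S^n: C\cdot S=0,\ A_i\cdot S=0\ \ \forall i\}.
$$

Adding an element of $\mathcal M$ to $X$ changes neither the equations nor the cost of $(D)$. We therefore call $X$ *recoverable* if $X\in\mathbb S^n_++\mathcal M$.

### 2.2 Reducing certificates

Put $\mathcal U_0=\mathbb R^n$. Matrices $S_0,\dots,S_{N-1}\in\mathcal M$, with $N\ge1$, are *reducing certificates* if the quadratic form of each $S_i$ is PSD and non-zero on $\mathcal U_i$, where

$$
\mathcal U_{i+1}:=\{u\in\mathcal U_i:u^TS_iu=0\}.
$$

Every feasible slack lies in the face $\mathcal F:=\{Y\succeq0:\operatorname{range}Y\subseteq\mathcal U_N\}$. This face is *minimal* if some feasible slack has range $\mathcal U_N$. The reduced pair $(R/P)$, $(R/D)$ uses the constraints $\mathcal A(y)\in\mathcal F$ and $X\in\mathcal F^*$, where $\mathcal F^*=\mathbb S^n_++\mathcal F^\perp$.

After an orthogonal change of basis, there are disjoint sets $R,D\subseteq[n]$ with

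$$
\operatorname{range}S_0=\operatorname{span}\{e_j:j\in R\},\qquad \mathcal U_N=\operatorname{span}\{e_j:j\in D\}.
$$

We fix this basis and write $r=|R|$, $d=|D|$ and $Q=[n]\setminus R$. For the diagonal certificates of [12], no change of basis is needed.

### 2.3 Two cases in which line search succeeds

Both parts of the next lemma are known; see [9, 12] for the first and [6] for the second.

**Lemma 1.** *Let $X\in\mathbb S^n$.*

1. *If $X_Q\succeq0$ and $X_{Q,j}\in\operatorname{range}X_Q$ for all $j\in R$, then $X+\alpha S_0\succeq0$ for all large $\alpha$.*
2. *If $X$ is positive definite on $\mathcal U_{i+1}$, then $X+\alpha S_i$ is positive definite on $\mathcal U_i$ for all large $\alpha$. Hence, if $X_D\succ0$, some matrix in $X+\mathcal M$ is positive definite.*

*Proof.* For (1), let $Z$ be the $Q\times R$ block of $X$. The range condition makes $X+\alpha S_0\succeq0$ equivalent to $X_R+\alpha(S_0)_R-Z^TX_Q^\dagger Z\succeq0$. This holds for large $\alpha$ because $(S_0)_R\succ0$.

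For (2), split $\mathcal U_i$ into $\mathcal U_{i+1}$ and its orthogonal complement. In this splitting $S_i$ has a single non-zero block, which is positive definite on the complement. Take a Schur complement with respect to $\mathcal U_{i+1}$. The last claim follows by taking $i=N-1,\dots,0$. ∎

### 2.4 Lossless reformulations

A *system* is a constraint

$$
c-Ay-Bw\in\mathcal K,\qquad \mathcal K=\{0\}^e\times\mathbb S^{k_1}_+\times\cdots\times\mathbb S^{k_p}_+,
$$

where $A,B$ are linear maps and $w$ is a vector of auxiliary variables. It is a *reformulation* of $(P)$ if its feasible set projects onto $\mathcal Y$. For the objective $b^Ty$, its dual is

$$
\text{minimize }\langle c,x\rangle\quad\text{subject to}\quad A^*x=b,\ \ B^*x=0,\ \ x\in\mathcal K^*.
$$

The inequalities $b^Ty\le\gamma$ that this dual can prove form the set

$$
\mathcal D:=\{(b,\gamma):\text{the dual for }b\text{ has a feasible point of cost at most }\gamma\}.
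$$

**Definition 1.** A reformulation is *lossless* if it has the same set $\mathcal D$ as $(P)$.

Equivalently, for each $b$ the two duals have the same optimal value, and one attains it exactly when the other does. The definition does not prescribe a post-processing method, so our lower bounds apply to all such methods.

We measure a reformulation in three ways.

- Its *order* is $\max_i k_i$.
- Its *singularity degree* is the least number of facial reduction steps that lead from $\mathcal K$ to a face whose relative interior contains some $c-Ay-Bw$. A step replaces a face $\mathcal G$ by $\mathcal G\cap s^\perp$, where $s\in\mathcal G^*$ is orthogonal to every $c-Ay-Bw$. For $(P)$ itself we write $\operatorname{sd}(P)$.
- Let $\operatorname{res}(y,w):=\operatorname{dist}(c-Ay-Bw,\mathcal K)$. The reformulation has *error exponent* $\theta$ if, for every bounded set of vectors $y$, there is a $\kappa$ such that $\operatorname{dist}(y,\mathcal Y)\le\kappa\operatorname{res}(y,w)^\theta$ for all $y$ in the set and all $w$.

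Following [9], $(P)$ is *well-behaved* if $\mathcal D$ contains every inequality valid on $\mathcal Y$. By conic strong duality, the set $\mathcal D$ of any reformulation of singularity degree zero contains every such inequality.

## 3 Our approach

In this section we assume $d\ge1$. If $d=0$, then every symmetric matrix is recoverable by Lemma 1(2), so $(R/P)$ is already lossless and $(P)$ is well-behaved.

The construction has two parts. One lowers the order, and the other improves regularity.

### 3.1 Replacing the cone by a sum of faces

Consider the family of index sets

$$
\mathbb J_0:=\{D\cup\{i\}: i\notin D\}\ \cup\ \{(Q\setminus\{h\})\cup\{j\}: h\in D,\ j\in R\}.
$$

Its members have $d+1$ or $n-r$ elements. Call a family $\mathbb J$ of subsets of $[n]$ *sufficient* if each member of $\mathbb J_0$ lies in a member of $\mathbb J$. Both $\mathbb J_0$ and $\{[n]\}$ are sufficient.

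**Lemma 2.** *Let $\mathbb J$ be sufficient, and suppose $X_J\succeq0$ for all $J\in\mathbb J$. Then $X_D\succ0$, or $X+\alpha S_0\succeq0$ for all large $\alpha$.*

*Proof.* We have $X_D\succeq0$. Suppose $X_D$ is singular, and choose $v\ne0$ supported on $D$ with $v^TXv=0$. Each PSD matrix $X_{D\cup\{i\}}$ annihilates $v$, so $Xv=0$. Also $S_0v=0$.

Choose $h\in D$ with $v_h\ne0$. Every vector is a multiple of $v$ plus a vector whose $h$-th entry is zero. Hence $X+\alpha S_0$ is PSD if its principal submatrix on $[n]\setminus\{h\}$ is.

For each $j\in R$, the condition $X_{(Q\setminus\{h\})\cup\{j\}}\succeq0$ gives

$$
X_{Q\setminus\{h\}}\succeq0,\qquad X_{Q\setminus\{h\},\,j}\in\operatorname{range}X_{Q\setminus\{h\}}.
$$

The argument of Lemma 1(1), applied on $[n]\setminus\{h\}$, completes the proof. ∎

### 3.2 Imposing the equations of the face weakly

Let $\Omega$ be the set of pairs $i\le j$ that are not both in $D$. The reduced problem imposes the equations $\mathcal A(y)_{ij}=0$ for $(i,j)\in\Omega$. Their multipliers are unrestricted, and this is what creates unrecoverable dual solutions.

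We impose the same equations through $2\times2$ blocks with a zero on the diagonal. The multipliers can then be non-zero only when $X_D\succ0$, and in that case recovery succeeds.

Fix a sufficient family $\mathbb J$ and an integer $k\ge1$. Write $w_0:=\operatorname{Tr}\mathcal A(y)$. The problem $(L/P)$ maximizes $b^Ty$ over $y$, matrices $Y^J$ indexed by the sets $J\in\mathbb J$, and scalars $w_1,\dots,w_{k-1}$, subject to

$$
\mathcal A(y)-\sum_{J\in\mathbb J}Y^J=0,\qquad Y^J\succeq0\quad(J\in\mathbb J),\tag{1}
$$

$$
\begin{pmatrix}w_{l-1}&w_l\\w_l&0\end{pmatrix}\succeq0\qquad(1\le l\le k-1),\tag{2}
$$

$$
\begin{pmatrix}w_{k-1}&\mathcal A(y)_{ij}\\ \mathcal A(y)_{ij}&0\end{pmatrix}\succeq0\qquad((i,j)\in\Omega).\tag{3}
$$

To form the dual, let $X'\in\mathbb S^n$ be the multiplier of the equation in (1). The multiplier of $Y^J\succeq0$ must then equal $X'_J$. Denote the multipliers of (2) and (3) by

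$$
T_l=\begin{pmatrix}\tau_l&t_l\\t_l&\sigma_l\end{pmatrix},\qquad
T_{ij}=\begin{pmatrix}\tau_{ij}&t_{ij}\\t_{ij}&\sigma_{ij}\end{pmatrix},
$$

and put

$$
\tau_k:=\sum_{(i,j)\in\Omega}\tau_{ij},\qquad X:=X'+\tau_1I+\sum_{(i,j)\in\Omega}t_{ij}E_{ij}.\tag{4}
$$

The inner product of the multipliers with the left-hand sides of (1)–(3) is

$$
X\cdot\mathcal A(y)+\sum_{l=1}^{k-1}(2t_l+\tau_{l+1})\,w_l.\tag{5}
$$

The dual is therefore

$$
(L/D):\quad
\begin{array}{ll}
\text{minimize}&C\cdot X\\
\text{subject to}&A_i\cdot X=b_i\ \ \forall i,\qquad 2t_l+\tau_{l+1}=0\ \ (1\le l\le k-1),\\
&X'_J\succeq0,\qquad T_l\succeq0,\qquad T_{ij}\succeq0.
\end{array}
$$

### 3.3 Recovery of dual solutions and the main theorem

> **Algorithm 1: Recovery from $(L/D)$.**
>
> 1. Given a feasible point of $(L/D)$, form $X$ by (4).
> 2. If $X_D\succ0$, then for $i=N-1,\dots,0$ add a multiple of $S_i$ that makes $X$ positive definite on $\mathcal U_i$.
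> 3. Otherwise, add a multiple of $S_0$ that makes $X$ PSD.

**Theorem 1.** *Let $(P)$ be feasible, with reducing certificates that identify a face $\mathcal F$ of order $d\ge1$. Let $\mathbb J$ be sufficient and $k\ge1$.*

1. *$(L/P)$ is a lossless reformulation of $(P)$. Algorithm 1 converts every feasible point of $(L/D)$ into a feasible point of $(D)$ with the same cost.*
2. *If $\mathbb J=\mathbb J_0$, then $(L/P)$ has order $\max\{n-r,d+1\}$.*
3. *If $\mathcal F$ is minimal, then $(L/P)$ has singularity degree at most two.*
4. *If $\mathcal F$ is minimal, then $(L/P)$ has error exponent $1-2^{-k}$.*

*Proof.* **Part 1.** Constraint (1) implies $\mathcal A(y)\succeq0$. Conversely, a feasible slack is supported on $D$. Assigning it to one $Y^J$ with $J\supseteq D$, and setting the other auxiliary variables to zero, satisfies (1)–(3). So $(L/P)$ is a reformulation.

A feasible point $X$ of $(D)$ gives a feasible point of $(L/D)$ with the same cost: take $X'=X$ and set all $T_l$ and $T_{ij}$ to zero.

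Now take any feasible point of $(L/D)$. If $X_D\succ0$, Algorithm 1 succeeds by Lemma 1(2). Otherwise, since $X_D=X'_D+\tau_1I_D$ with $X'_D\succeq0$ and $\tau_1\ge0$, we must have $\tau_1=0$.

If $\tau_l=0$ for some $l<k$, then $T_l\succeq0$ gives $t_l=0$, and so $\tau_{l+1}=0$. By induction $\tau_k=0$. Thus every $\tau_{ij}$ vanishes, and hence every $t_{ij}$ does too. It follows that $X=X'$, and Algorithm 1 succeeds by Lemma 2.

**Part 2.** This is immediate from the sizes of the sets in $\mathbb J_0$, since $d+1\ge2$.

**Part 3.** We give two certificates. In the first, all $\sigma_l$ and $\sigma_{ij}$ equal one and every other multiplier is zero. It lies in the dual cone and makes (5) vanish identically. It restricts each block in (2) and (3) to the ray $\{\operatorname{diag}(a,0):a\ge0\}$. The dual cone of this ray constrains only the top-left entry.

For the second certificate, choose the multipliers as follows:

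- $X'=I_{[n]\setminus D}$;
- $t_{ii}=-1/2$ for $i\notin D$, and all other $t_{ij}$ equal to zero;
- top-left entry $0$ for each block whose top-left entry in (2) or (3) is $w_0$, and top-left entry $1$ for the remaining blocks;
- $t_l=-\tau_{l+1}/2$, and all $\sigma_l$ and $\sigma_{ij}$ equal to zero.

Then $\tau_1=0$ and $X=0$, so (5) vanishes identically. This certificate lies in the dual of the current face. In the face it exposes, each $Y^J$ is supported on $J\cap D$, the blocks containing $w_0$ remain rays, and the other $2\times2$ blocks are zero.

By minimality, there is a $y^0\in\mathcal Y$ with $\mathcal A(y^0)_D\succ0$. Fix $J_0\in\mathbb J$ containing $D$. For a small $\eta>0$, set $Y^J=\eta I_{J\cap D}$ when $J\ne J_0$, and let (1) determine $Y^{J_0}$. Set $w_1=\dots=w_{k-1}=0$. Since $w_0>0$, this point lies in the relative interior of the exposed face.

**Part 4.** Let $y$ range over a bounded set, and put $\epsilon=\operatorname{res}(y,w)$, where $w$ collects all auxiliary variables. We may assume $\epsilon\le1$. Implied constants depend only on the data and the bounded set.

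Every block has least eigenvalue at least $-\epsilon$. For a block with rows $(a,t)$ and $(t,0)$, this gives

$$
t^2\le\epsilon(a+\epsilon).
$$

Since $w_0=O(1)$, induction along (2) gives $|w_l|=O(\epsilon^{1-2^{-l}})$. With $\theta=1-2^{-k}$, constraint (3) then gives $|\mathcal A(y)_{ij}|=O(\epsilon^\theta)$ on $\Omega$. Constraint (1) gives $\mathcal A(y)\succeq-O(\epsilon)I$.

Let $y'$ be the projection of $y$ onto the non-empty affine set on which $\mathcal A(\cdot)_{ij}=0$ for all $(i,j)\in\Omega$. Then $\|y-y'\|=O(\epsilon^\theta)$, so $\mathcal A(y')_D\succeq-O(\epsilon^\theta)I_D$. Because $\mathcal A(y^0)_D\succ0$, the point $(1-s)y'+sy^0$ is feasible for some $s\in[0,1]$ with $s=O(\epsilon^\theta)$. This point is within $O(\epsilon^\theta)$ of $y$. ∎

When one step reaches the minimal face, the $2\times2$ blocks are not needed to control the singularity degree.

**Lemma 3.** *If $N=1$ and $\mathcal F$ is minimal, then constraint (1) alone is a lossless reformulation of singularity degree at most one.*

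*Proof.* Losslessness follows as in part 1 above, with $X=X'$. Since $Q=D$, the certificate $X'=S_0$ restricts each $Y^J$ to $J\cap D$. The matrices $Y^J$ constructed in part 3 lie in the relative interior of this face. ∎

### 3.4 Illustrative example

Consider a variant of Sturm's example [15]. Let $\mathcal A(y)_{nn}=1$, let

$$
\mathcal A(y)_{j+1,j+1}=\mathcal A(y)_{jn}=\mathcal A(y)_{nj}=y_j\qquad(1\le j\le n-2),
$$

and let all other entries be zero. Then $\mathcal Y=\{0\}$. Each reduction step can remove only the first remaining index, so the singularity degree is $n-1$.

The point $y_j=\epsilon^{2^{-j}}/n$ satisfies $\mathcal A(y)\succeq-\epsilon I$, by a Schur complement. Hence no error exponent exceeds $2^{-(n-2)}$.

Here $D=\{n\}$. With $\mathbb J=\{[n]\}$ and $k=4$, Theorem 1 gives singularity degree two and error exponent $15/16$, for every $n\ge3$. For each objective, the dual value and its attainment are unchanged.

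## 4 Limits of lossless reformulation

### 4.1 Singularity degree

Let $\mathcal D_0$ be the set of pairs $(b,\gamma)\in\mathcal D$ with $b^Ty=\gamma$ for all $y\in\mathcal Y$. This set is the same for $(P)$ and all its lossless reformulations.

**Lemma 4.** *If some lossless reformulation has singularity degree at most one, then $\mathcal D_0=-\mathcal D_0$. If $\mathcal D_0=-\mathcal D_0$, then $\operatorname{sd}(P)\le1$.*

*Proof.* For the first statement, let $s\in\mathcal K^*$ be a certificate for which the relative interior of $\mathcal K\cap s^\perp$ contains a point $z=c-Ay-Bw$. If the degree is zero, take $s=0$. In each PSD block, $\operatorname{range}s_i=\operatorname{null}z_i$.

Let $(b,\gamma)\in\mathcal D_0$, and let $x$ be dual feasible for $b$ with cost at most $\gamma$. Then

$$
0\le\langle z,x\rangle=\langle c,x\rangle-b^Ty\le0.
$$

Hence $x$ has cost $\gamma$, and $\operatorname{range}x_i\subseteq\operatorname{range}s_i$ in every PSD block. For large $\alpha$, the point $\alpha s-x$ is dual feasible for $-b$ and has cost $-\gamma$.

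For the second statement, let $Y$ be a feasible slack of maximum rank, and let $X$ be the orthogonal projector onto $\operatorname{null}Y$. Then $X$ is orthogonal to every feasible slack, so $((A_i\cdot X)_i,\ C\cdot X)\in\mathcal D_0$.

By hypothesis, some $\tilde X\succeq0$ satisfies $A_i\cdot\tilde X=-A_i\cdot X$ for all $i$, and $C\cdot\tilde X\le-C\cdot X$. Weak duality forces equality in the last inequality. Thus $X+\tilde X$ is a PSD element of $\mathcal M$ whose range contains $\operatorname{null}Y$. It exposes the minimal face. ∎

**Theorem 2.** *Let $(P)$ be feasible. The least singularity degree of a lossless reformulation is $0$ if $(P)$ is well-behaved, and $\min\{\operatorname{sd}(P),2\}$ otherwise.*

*Proof.* If $(P)$ is well-behaved, reduction to the minimal face is lossless, since both duals prove all valid inequalities.

Suppose $(P)$ is not well-behaved. Then no lossless reformulation has degree zero. In particular $\operatorname{sd}(P)\ge1$, and by the opening remark of Section 3 the minimal face has order $d\ge1$.

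If $\operatorname{sd}(P)=1$, then $(P)$ itself attains degree one. If $\operatorname{sd}(P)\ge2$, Lemma 4 excludes degree one, and Theorem 1 attains degree two. ∎

### 4.2 Error exponent

**Theorem 3.** *Let $\mathcal Y$ be non-empty and bounded. If a lossless reformulation has error exponent one, then $(P)$ is well-behaved.*

*Proof.* We use the standard exact penalty argument. Fix $b$, let $y^\star$ maximize $b^Ty$ on $\mathcal Y$, and choose $w^\star$ with $z^\star:=c-Ay^\star-Bw^\star\in\mathcal K$.

By the error bound, $(y^\star,w^\star)$ is a local minimizer of the convex function

$$
\kappa\|b\|\operatorname{res}(y,w)-b^Ty.
$$

Every subgradient of $\operatorname{dist}(\cdot,\mathcal K)$ at $z^\star$ lies in $-\mathcal K^*$ and is orthogonal to $z^\star$. The optimality condition therefore yields $x\in\mathcal K^*$ with

$$
A^*x=b,\qquad B^*x=0,\qquad\langle z^\star,x\rangle=0.
$$

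Its cost is $b^Ty^\star$. So $\mathcal D$ contains every valid inequality. ∎

### 4.3 Order of the blocks

The obstruction to small blocks is the non-closed cone

$$
\mathcal R_q:=\{(W,z)\in\mathbb S^q\times\mathbb R^q:\ W\succeq0,\ z\in\operatorname{range}W\}.
$$

It is obtained from $\mathbb S^{q+1}_+$ by forgetting one diagonal entry. Its closure, $\mathbb S^q_+\times\mathbb R^q$, needs only order $q$. We show that the cone itself needs order $q+1$.

**Lemma 5.** *Let $q\ge1$ and $\mathcal C=\mathcal L\cap(\mathbb R^e\times\mathbb S^{k_1}_+\times\cdots\times\mathbb S^{k_p}_+)$, where $\mathcal L$ is a linear subspace. If a linear map $x\mapsto(W(x),z(x))$ sends $\mathcal C$ onto $\mathcal R_q$, then $k_i\ge q+1$ for some $i$.*

*Proof.* Suppose every $k_i\le q$. For a subspace $H\subseteq\mathbb R^q$, define

$$
\mathcal C(H):=\{x\in\mathcal C:\operatorname{range}W(x)\subseteq H\},\qquad U_i(H):=\sum_{x\in\mathcal C(H)}\operatorname{range}x_i.
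$$

The subspaces $U_i(H)\subseteq\mathbb R^{k_i}$ increase with $H$. Since $\mathcal C(H)$ is a convex cone, it contains a point $x^H$ with $\operatorname{range}x^H_i=U_i(H)$ for all $i$.

*Step one: a perturbation property.* Let $\xi\in\mathcal L$ satisfy $W(\xi)=0$. Suppose that, for each $i$, either $\xi_i\succeq0$ or $\operatorname{range}\xi_i\subseteq U_i(H)$. We claim that

$$
z(\xi)\in H,\qquad \operatorname{range}\xi_i\subseteq U_i(H)\ \text{ for all }i.\tag{6}
$$

Indeed, $x^H+\eta\xi\in\mathcal C(H)$ for small $\eta>0$. Both $z(x^H)$ and $z(x^H)+\eta z(\xi)$ lie in $H$, which proves the first assertion. If $\xi_i\succeq0$, then $\operatorname{range}\xi_i\subseteq\operatorname{range}(x_i^H+\eta\xi_i)\subseteq U_i(H)$, which proves the second.

*Step two: choice of a line and a hyperplane.* For $s\in\mathbb N$, let $\ell_s$ be the line spanned by $(1,s,\dots,s^{q-1})$. Any $q$ distinct indices give linearly independent lines.

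Color each set $\Sigma\subset\mathbb N$ of size at most $q$ by the tuple $\big(\dim\sum_{s\in\Sigma}U_i(\ell_s)\big)_{i\le p}$. By Ramsey's theorem, there is an infinite set on whose subsets the color depends only on $|\Sigma|$. Denote the resulting dimensions by $f_i(|\Sigma|)$, so that $f_i(0)=0$. The dimension of a sum of subspaces is submodular, so the increments of each $f_i$ are non-increasing.

Take $q$ indices from the infinite set. Let $H$ be the span of the first $q-1$ lines, and let $\ell$ be the last line. Define

$$
\mathcal I:=\{i:U_i(\ell)\not\subseteq U_i(H)\}.
$$

For $i\in\mathcal I$ we have $f_i(q)>f_i(q-1)$, so all $q$ increments of $f_i$ are positive. Since $f_i(q)\le k_i\le q$, they all equal one. Thus $U_i(\ell)$ is a line, and

$$
U_i(\ell)\cap U_i(H)=\{0\}\qquad(i\in\mathcal I).\tag{7}
$$

*Step three: a limit.* Let $v$ span $\ell$. For each $t\in\mathbb N$, choose $x^t\in\mathcal C(\ell)$ with image $(vv^T,tv)$. Consider the linear map

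$$
\Phi(x):=\big(W(x),\,z(x),\,(x_i)_{i\in\mathcal I}\big).
$$

Then $\|\Phi(x^t)\|\to\infty$. A subsequence of $\Phi(x^t)/\|\Phi(x^t)\|$ converges to a unit vector in the subspace $\Phi(\operatorname{span}\mathcal C(\ell))$. Write this limit as $\Phi(\xi)$, with $\xi\in\operatorname{span}\mathcal C(\ell)$.

By construction, $W(\xi)=0$, $z(\xi)\in\ell$, and $\xi_i\succeq0$ for $i\in\mathcal I$. Also $\operatorname{range}\xi_i\subseteq U_i(\ell)$ for every $i$, and $U_i(\ell)\subseteq U_i(H)$ for $i\notin\mathcal I$. So (6) applies.

It gives $z(\xi)\in H\cap\ell=\{0\}$. Together with (7), it also gives $\xi_i=0$ for $i\in\mathcal I$. Hence $\Phi(\xi)=0$, a contradiction. ∎

The next theorem and Theorem 6 use the same pair of certificates. Partition $[n]=R\cup M\cup D$, fix $j\in R$ and $h\in D$, and set

$$
S_0=I_R,\qquad S_1=I_M+\tfrac12E_{jh}.\tag{8}
$$

Each is diagonal on the current face. They are therefore of the simplest type considered in [12].

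**Theorem 4.** *Let $r,d\ge1$ and $r+d\le n$. There is a feasible SDP of order $n$, with a first certificate of maximum rank $r$ and a minimal face of order $d$, all of whose lossless reformulations have order at least $\max\{n-r,d+1\}$.*

*Proof.* Take $|R|=r$ and $|D|=d$. Let $\mathcal M=\operatorname{span}\{S_0\}$ if $M$ is empty, and $\mathcal M=\operatorname{span}\{S_0,S_1\}$ otherwise. Take $C=0$, and let the $A_i$ form a basis of $\mathcal M^\perp$.

The PSD elements of $\mathcal M$ are the non-negative multiples of $S_0$. The matrix $I_D$ is a feasible slack, so the minimal face has order $d$.

For this SDP, $(b,0)\in\mathcal D$ exactly when $b=(A_i\cdot X)_i$ for some $X\succeq0$. Any linear function of $X$ that vanishes on $\mathcal M$ is a linear function of this vector $b$.

If $M$ is empty, the map $X\mapsto(X_D,X_{D,j})$ vanishes on $\mathcal M$ and sends $\mathbb S^n_+$ onto $\mathcal R_d$.

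If $M$ is non-empty, let $J=(M\cup D)\setminus\{h\}$. Both $X\mapsto X_{hh}$ and

$$
X\mapsto(X_J-2X_{jh}I_M,\ X_{J,j})
$$

vanish on $\mathcal M$. On the set $\{X\succeq0:X_{hh}=0\}$ we have $X_{jh}=0$, so the second map sends this set onto $\mathcal R_{n-r-1}$.

In both cases $\mathcal R_q$, with $q=\max\{n-r,d+1\}-1$, is a linear image of a linear section of $\mathcal D$. A lossless reformulation expresses $\mathcal D$ as a linear image of a linear section of $\mathcal K^*\times\mathbb S^1_+$, where the last factor is the slack in $\langle c,x\rangle\le\gamma$. Lemma 5 now shows that $\mathcal K$ has a block of order at least $q+1$. ∎

## 5 Recovery from the fully reduced problem

We now return to the setting of [12, Problem 1], in which $(P)$ has been rewritten over a face in the usual way.

### 5.1 Faces for which recovery is always possible

Let $S$ be a matrix of maximum rank in $\mathcal M\cap\mathbb S^n_+$, and let $\mathcal W=\operatorname{range}S$. Define

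$$
\mathcal L_0:=\{A\in\mathcal M^\perp:u^TAv=0\ \ \forall u,v\in\mathcal W\},\qquad
\mathcal V^\star:=\{v\in\mathcal W:Av=0\ \ \forall A\in\mathcal L_0\}.
$$

**Proposition 1.** *Let $\mathcal V$ be a subspace such that the face $\mathcal F=\{Y\succeq0:Y\mathcal V=0\}$ contains all feasible slacks. The reformulation over $\mathcal F$ is lossless if and only if $\mathcal V\subseteq\mathcal V^\star$.*

*Proof.* Let $\mathbb S(\mathcal W)$ denote the symmetric matrices with range in $\mathcal W$, so that $\mathcal L_0^\perp=\mathcal M+\mathbb S(\mathcal W)$. The space $\mathcal F^\perp$ is spanned by the matrices $vu^T+uv^T$ with $v\in\mathcal V$ and $u\in\mathbb R^n$. Thus $\mathcal F^\perp\subseteq\mathcal L_0^\perp$ exactly when every $A\in\mathcal L_0$ annihilates $\mathcal V$.

Suppose $\mathcal V\subseteq\mathcal V^\star$. Every element of $\mathbb S(\mathcal W)$ becomes PSD after adding a multiple of $S$. Hence every element of $\mathcal F^*=\mathbb S^n_++\mathcal F^\perp$ is recoverable.

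Conversely, suppose the reformulation is lossless, and let $T\in\mathcal F^\perp$. Some $X\succeq0$ has $A_i\cdot X=A_i\cdot T$ for all $i$, and $C\cdot X\le C\cdot T$. Pairing with a feasible slack forces equality, so $X-T\in\mathcal M$. Likewise, $\tilde X+T\in\mathcal M$ for some $\tilde X\succeq0$.

Then $X+\tilde X\in\mathcal M\cap\mathbb S^n_+$, so $X\in\mathbb S(\mathcal W)$ and $T\in\mathcal L_0^\perp$. Finally, for $v\in\mathcal V$ and $T=vv^T$, the PSD matrix $\tilde X+vv^T$ lies in $\mathcal M$. Hence $v\in\mathcal W$. ∎

There is thus a unique smallest face over which reduction is lossless, and it is computed from $S$ by linear algebra. The equality $\mathcal V^\star=\mathcal W$ is the homogeneous form of the sufficient condition in [12, Condition 2]. For the face exposed by a maximum rank certificate, that condition is therefore also necessary for losslessness. Compare the characterization of well-behaved systems in [9].

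### 5.2 A complete recovery procedure

Let $\bar X$ solve $(R/D)$. Let $Y$ be a feasible slack with $Y\cdot\bar X=0$, as supplied by a primal solution with zero reduced duality gap. If none is known, take $Y=0$. Write $\rho=\operatorname{rank}Y$.

> **Algorithm 2: Complete recovery.** Set $H=(\operatorname{range}S_0+\operatorname{range}Y)^\perp$ and repeat the following steps.
>
> 1. Let $U$ have orthonormal columns spanning $H$. Among the matrices $X\in\bar X+\mathcal M$ with
> $$\operatorname{range}X\subseteq\operatorname{range}S_0+H,\qquad U^TXU\succeq0,$$
> find one that maximizes the rank of $U^TXU$. If there is none, return FAIL.
> 2. If $U^TXU\succ0$ (or $H=\{0\}$), return $X+\alpha S_0$ for a large $\alpha$.
> 3. Otherwise, replace $H$ by $U\operatorname{range}(U^TXU)$.

**Theorem 5.** *Algorithm 2 returns a solution of $(D)$ with cost $C\cdot\bar X$ if one exists, and FAIL otherwise. It solves at most $n-r-\rho+1$ maximum rank problems, each with one PSD block of order at most $n-r-\rho$.*

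*Proof.* The ranges of $S_0$ and $Y$ are orthogonal, so initially $\dim H=n-r-\rho$. This dimension drops whenever step 3 is executed, which proves the bounds. A matrix returned in step 2 is PSD by a Schur complement on $\operatorname{range}S_0+H$. It is optimal for $(D)$ because $(R/D)$ relaxes $(D)$.

It remains to show that every PSD matrix $\hat X\in\bar X+\mathcal M$ stays feasible for step 1. This is true initially, because $\hat X\cdot Y=\bar X\cdot Y=0$ implies $\hat XY=0$.

Suppose it is true for $H$, and let $H'$ be the next subspace. The feasible set in step 1 is convex and $X$ maximizes the rank, so $U\operatorname{range}(U^T\hat XU)\subseteq H'$. Hence each $v\in H$ orthogonal to $H'$ satisfies $v^T\hat Xv=0$, and therefore $\hat Xv=0$. Thus $\operatorname{range}\hat X\subseteq\operatorname{range}S_0+H'$. ∎

After one reduction step we have $n-r=d$, so complete recovery needs no block larger than that of the reduced problem. After several steps, Algorithm 2 makes no use of the later certificates. The next result shows that in the worst case they cannot help.

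### 5.3 Two steps make recovery as hard as semidefinite feasibility

**Theorem 6.** *Let $r,d,q\ge1$, and consider any system*

$$
G_i\cdot Z=g_i\quad(1\le i\le m),\qquad Z\in\mathbb S^q_+,\tag{9}
$$

*whose linear equations are consistent. There is a pair $(P)$, $(D)$ of order $n=r+q+d$ with the following properties.*

1. *The two certificates (8) identify the minimal face.*
2. *Solutions of $(R/P)$ and $(R/D)$ are obtained by linear algebra. The primal slack has rank $\rho=d$, so $n-r-\rho=q$.*
3. *$(D)$ is strictly feasible, and there is no duality gap.*
4. *The submatrices $X_M$ of the solutions of $(D)$ are exactly the solutions of (9).*

*For rational data, deciding whether recovery is possible is therefore polynomial-time equivalent to semidefinite feasibility, even when $N=2$ and $r=d=1$.*

*Proof.* Let $|M|=q$, and place each $G_i$ on the indices $M$. Define

$$
C=I_D,\qquad A_i=G_i-(\operatorname{Tr}G_i)E_{jh},\qquad b=g.
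$$

Since $E_{jh}\cdot E_{jh}=2$, both matrices in (8) lie in $\mathcal M$. The slack at $y=0$ is $I_D$, which proves (1).

Let $\bar X$ be any symmetric solution of the linear equations in (9), placed on $M$. It is feasible for $(R/D)$ and has cost zero. Hence $\bar X$ and $y=0$ are optimal for the reduced pair, which proves (2).

For $\epsilon>0$, apply Lemma 1(2) to $\bar X+\epsilon I_D$. This gives a positive definite feasible point of $(D)$ with cost $\epsilon d$, which proves (3).

A solution $X$ of $(D)$ therefore has cost zero. So $X_D=0$, and hence $X_{jh}=0$. The equations of $(D)$ then read $G_i\cdot X_M=g_i$. Conversely, any solution of (9), padded with zeros, solves $(D)$. This proves (4).

For $r=d=1$ the construction takes polynomial time, and inconsistent equations are detected by linear algebra. In the other direction, recoverability of $\bar X$ is itself a semidefinite feasibility problem. ∎

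The motivating example is the case $r=d=q=1$ with $G_1=1$.

## 6 Conclusion

Ordinary facial reduction can discard an entire semidefinite feasibility problem, which must be solved again to restore a dual solution. A lossless pre-processor has to retain that problem. In the worst case this limits the reduction in block order to $\max\{n-r,d+1\}$.

Much more regularity can be gained without loss. Given certificates for the minimal face, the singularity degree can be brought down to two and the error exponent arbitrarily close to one, while dual recovery is guaranteed.

Two questions remain. One is how few blocks a lossless reformulation of optimal order can have. The other is whether the improved error exponent leads to more accurate solutions in floating-point solvers.

## References

1. E. D. Andersen and K. D. Andersen. Presolving in linear programming. *Math. Program.* 71 (1995).
2. G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3 (2019).
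3. J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83 (1981).
4. D. Drusvyatskiy, G. Pataki and H. Wolkowicz. Coordinate shadows of semidefinite and Euclidean distance matrices. *SIAM J. Optim.* 25 (2015).
5. H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175 (2019).
6. B. F. Lourenço, M. Muramatsu and T. Tsuchiya. Solving SDP completely with an interior point oracle. *Optim. Methods Softw.* 36 (2021).
7. T. Netzer. On semidefinite representations of non-closed sets. *Linear Algebra Appl.* 432 (2010).
8. G. Pataki. Strong duality in conic linear programming: facial reduction and extended duals. In *Computational and Analytical Mathematics*, Springer, 2013.
9. G. Pataki. Bad semidefinite programs: they all look the same. *SIAM J. Optim.* 27 (2017).
10. G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041.
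11. F. Permenter, H. A. Friberg and E. D. Andersen. Solving conic optimization problems via self-dual embedding and facial reduction: a unified approach. *SIAM J. Optim.* 27 (2017).
12. F. Permenter and P. A. Parrilo. Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone. *Math. Program.* 171 (2018); arXiv:1408.4685.
13. M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. *Math. Program.* 77 (1997).
14. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970. (Background for the convex analysis used throughout.)
15. J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10 (2000).
16. H. Waki and M. Muramatsu. Facial reduction algorithms for conic optimization problems. *J. Optim. Theory Appl.* 158 (2013).
17. Y. Zhu, G. Pataki and Q. Tran-Dinh. Sieve-SDP: a simple facial reduction algorithm to preprocess semidefinite programs. *Math. Program. Comput.* 11 (2019); arXiv:1710.08954.
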